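# Limits of spike estimation from the sample covariance matrix under missing observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal component analysis (PCA) of incomplete data usually starts from the sample covariance matrix $S_n$ of the zero-filled observations. We determine how much can be learned from this matrix in a Gaussian spiked model with a random spike direction, a noise covariance made of identical blocks of fixed size, and independently missing entries. Suppose that the limit of $p/n$ is below a constant depending only on the block size and the missing probabilities. At every non-critical spike strength, we find the exact limiting accuracy of the best estimator that is a function of $S_n$ and the pattern of missing entries. A reweighted PCA attains it. The individual observations allow a strictly lower recovery threshold unless the noise covariance is diagonal. As an application, for every missing probability in $(0,1)$ we construct models in which the data give squared correlation arbitrarily close to one with the spike, while every function of $S_n$ and the pattern gives zero. Some restriction on $p/n$ is necessary: when a typical observation has more than $(1+\delta)n$ missing entries, $S_n$ and the pattern determine all observations up to sign.

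## 1 Introduction

Large data sets are rarely complete. Before PCA is applied, the missing entries are commonly replaced by zeros, and the resulting covariance matrix is then corrected. One may rescale it by the observation probabilities [14], divide its entries by pairwise counts [21], delete or re-estimate its diagonal [8, 19], or whiten it [10]. All these procedures see the data only through the zero-filled sample covariance matrix $S_n$ and the pattern $D$ of missing entries.

Their behavior in high dimensions is described by the spiked model of Johnstone [11]. Baik, Ben Arous and Péché [4] found its phase transition, and Paul [15] found the limiting angle between sample and population eigenvectors. Bai and Yao [3] allowed a general bulk. Building on Li, Pan, Yin and Zhou [13], Cheng, Li, Yin and Zhang [9] extended this theory to missing observations. They showed that the spiked eigenvalues of $S_n$, and the eigenvector overlaps, have the same first-order limits as for complete data with a modified covariance $\widetilde\Sigma$.

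It is natural to ask whether a better use of $S_n$ could pass these limits. For complete Gaussian data the sample covariance matrix is sufficient, and the optimal estimator under correlated noise was found by Zhang and Mondelli [20]. Zero-filled data are not Gaussian, and non-Gaussian noise can make PCA suboptimal [16]. Moreover, $S_n$ is not sufficient and has no tractable density. Lower bounds for the full sample apply to it, but they cannot measure what is lost in forming it. Zhu, Wang and Samworth [21] showed that a particular covariance-based estimator can be improved by returning to the observations. We know of no earlier lower bound that separates all functions of $S_n$ from the data.

Existing Gaussian approximations do not provide one. The entropic central limit theorem of Bubeck and Ganguly [7] needs $n\gg p^3$ and log-concave entries. For the related problem of extensive-rank matrix denoising, Barbier, Camilli, Ko and Okajima [5] argue by statistical physics methods that a universal phase gives way to one in which the factors are recovered.

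We prove that, for small $p/n$ and block-correlated Gaussian noise, the complete-data limit associated with $\widetilde\Sigma$ is the exact limit for all functions of $(S_n,D)$. The proof shows that the posterior second moment of the spike given $(S_n,D)$ approximately solves an eigenvector equation. It removes one group of rows at a time and compares two posterior samples, as in the cavity method [17]. The new ingredient is a contraction estimate showing that $S_n$ does not reveal reweighted Gram matrices of the data.

Section 2 states the model and the results, and Section 3 gives an application. The proofs are in Section 4, and the lemmas they use are in Section 5.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $A^+$ for the pseudoinverse. Mutual information is denoted by $\mathcal I$. Constants $C$ may depend on the fixed model parameters but not on $n$.

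## 2 Model assumptions and main results

Let $p=mb$ with $b$ fixed, and divide the coordinates into $m$ consecutive blocks of size $b$. The observations are
$$y_j=D_j\big(\sqrt h\,w_jv+\varepsilon_j\big),\qquad j=1,\dots,n.$$
Put $Y=(y_1,\dots,y_n)$, $S_n=YY^T/n$ and $D=(D_1,\dots,D_n)$.

**Assumption a.** As $n\to\infty$, $p/n\to c\in(0,\infty)$. The spike strength $h>0$ is fixed.

**Assumption b.** The variables $v\sim N(0,I_p/p)$, $w_j\sim N(0,1)$ and $\varepsilon_j\sim N(0,\Sigma)$ are independent. Here $\Sigma=I_m\otimes\Sigma_0$ for a fixed positive definite $b\times b$ matrix $\Sigma_0$.

**Assumption c.** The $D_j$ are diagonal, with independent Bernoulli entries that are independent of the other variables. Their mean is $P=I_m\otimes\operatorname{diag}(\theta_1,\dots,\theta_b)$, with $0<\theta_i<1$.

In [9] the spikes occupy a fixed, known set of coordinates, so the corresponding corner of $S_n$ estimates them consistently. The phase transition can be an obstacle only when the location of the spike is unknown. This is why we take $v$ random.

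An *estimator* is a measurable unit vector, and it may depend on $h$, $\Sigma$ and $P$. Define
$$\widetilde\Sigma=P\Sigma P+(P-P^2)\circ\Sigma,\qquad J=P\widetilde\Sigma^{-1}P,\qquad \pi=\prod_{i=1}^b\min(\theta_i,1-\theta_i).$$

Let $\Gamma=I_m\otimes\Gamma_0$ be positive definite, and let $\langle f(\gamma)\rangle$ be the average of $f$ over the eigenvalues of $\Gamma_0$. Set
$$h_*(\Gamma)=\sqrt{c/\langle\gamma^2\rangle}.$$
For $h<h_*(\Gamma)$ put $q_\Gamma(h)=0$. For $h>h_*(\Gamma)$ put
$$q_\Gamma(h)=\Big\langle\frac{s\gamma}{c+s\gamma}\Big\rangle,\quad\text{where } s\in(0,h)\text{ is the unique root of }\ h(h-s)\Big\langle\frac{\gamma^2}{c+s\gamma}\Big\rangle=1.\tag{2.1}$$
For a symmetric matrix $A$, let
$$\Omega=(cI+h\Gamma)^{-1/2},\qquad \kappa=1+h\langle\gamma\rangle,\qquad H_\Gamma(A)=\frac h\kappa\,\Omega A\Omega.$$
Let $\hat v_\Gamma(A)=\Omega\xi/|\Omega\xi|$, where $\xi$ is a leading unit eigenvector of $H_\Gamma(A)$. This reweighting is the one introduced in [20] for complete Gaussian data.

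Our main result is the following.

**Theorem 2.1.** *There is an absolute constant $c_0>0$ with the following property. Under Assumptions a–c, if $c\le c_0\pi^3/b$ and $h\ne h_*(J)$, then*
$$\lim_{n\to\infty}\ \sup_{\hat v}\ \mathbb E\big(\hat v(S_n,D)^Tv\big)^2=q_J(h),$$
*where the supremum is over all estimators that are functions of $(S_n,D)$. For $h>h_*(J)$, the limit is attained by $\hat v_J(P\widetilde\Sigma^{-1}S_n\widetilde\Sigma^{-1}P)$.*

**Remark.** The bound on $c$ does not involve $h$ or $\Sigma_0$. The optimal estimator does not use $D$. For $b=1$ and $\Sigma=I$ it is ordinary PCA on $S_n$, with
$$h_*=\frac{\sqrt c}{\theta},\qquad q_J(h)=\frac{1-c/(\theta h)^2}{1+c/(\theta h)}.$$
These are the values given by the formulas of [9] for a spike $\theta+\theta^2h$ above the bulk $\theta$.

Next we compare with an estimator that uses the individual observations. Let $z_j=(D_j\Sigma D_j)^+y_j$ and $J^\sharp=\mathbb E(D_1\Sigma D_1)^+$.

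**Theorem 2.2.** *Under Assumptions a–c, for every $c$ and every $h>h_*(J^\sharp)$,*
$$\mathbb E\Big(\hat v_{J^\sharp}\big(\tfrac1n\textstyle\sum_jz_jz_j^T\big)^Tv\Big)^2\to q_{J^\sharp}(h)>0.$$
*Moreover, $h_*(J^\sharp)\le h_*(J)$, with equality if and only if $\Sigma_0$ is diagonal.*

The last result shows that Theorem 2.1 cannot hold for all $c$. Let $\bar\theta=b^{-1}\sum_i\theta_i$.

**Theorem 2.3.** *Under Assumptions a–c, suppose that $c(1-\bar\theta)>1$. With probability tending to one, every $y_j$ can be computed up to sign from $(S_n,D)$ by linear algebra. Consequently, if $\Sigma_0$ is not diagonal, the conclusion of Theorem 2.1 fails for $h_*(J^\sharp)<h<h_*(J)$.*

We do not determine what happens between the two ranges of $c$, or at $h=h_*(J)$.

## 3 Application

The loss caused by forming $S_n$ can be almost total, however small the missing probability is.

**Corollary 3.1.** *For every $\theta\in(0,1)$ and $\delta>0$, there is a model satisfying Assumptions a–c, with all $\theta_i=\theta$, in which*
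$$\sup_{\hat v}\mathbb E\big(\hat v(S_n,D)^Tv\big)^2\to0,$$
*while the estimator of Theorem 2.2 has limiting expected squared overlap at least $1-\delta$.*

*Proof.* Fix $b\ge\max(2,2/\delta)$, $c\le c_0\pi^3/b$ and $h<\sqrt c\,(1-\theta)/\theta$. Take $\Sigma_0=(1-\varrho)I+\varrho\mathbf 1\mathbf 1^T$ with $0<\varrho<1$. Since $\widetilde\Sigma\succeq\theta(1-\theta)I$, we have $\|J\|\le\theta/(1-\theta)$. Thus $h<h_*(J)$ for every $\varrho$, and Theorem 2.1 gives the first claim.

Fully observed blocks give $J^\sharp\succeq\theta^b\Sigma^{-1}$. Hence $b-1$ eigenvalues of each block of $J^\sharp$ tend to infinity as $\varrho\uparrow1$. Then $h_*(J^\sharp)\to0$, and (2.1) forces $s\to h$. Therefore $\liminf_{\varrho\uparrow1}q_{J^\sharp}(h)\ge1-1/b$. ∎

In these models, every covariance correction listed in the introduction fails, and so does any further processing of its output.

## 4 Proof of theoretical results

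### 4.1 Proof of Theorem 2.1

#### 4.1.1 Notation and a Gaussian splitting

Assume $c\le c_0\pi^3/b$. Replace $y_j$ by $\widetilde\Sigma^{-1/2}y_j$, which does not change the information in $(S_n,D)$. Then $Y=M+N$, where $M$ and $N$ have columns $\sqrt h\,w_jQ_jv$ and $\nu_j=Q_j\varepsilon_j$, with $Q_j=\widetilde\Sigma^{-1/2}D_j$. Put $Q=\mathbb EQ_j$, so that $Q^TQ=J$.

Subscripts $B$ and $L$ select a block of rows and a set of blocks. The *pattern* of $B$ in column $j$ is the corresponding block of $D_j$. Let $\mathcal F=\sigma(v,w,D)$. Given $\mathcal F$, the $\nu_{jB}$ are independent centered Gaussian vectors whose covariances $C_{jB}$ depend only on the pattern. Every pattern has probability at least $\pi$, so
$$\mathbb EC_{jB}=I_b,\qquad C_{jB}\preceq\Lambda I_b,\qquad\Lambda=1/\pi.$$

Let $G=YY^T$ and $\widetilde G=G+n^{-2}\Xi$, where $\Xi$ is an independent symmetric matrix with independent standard normal entries on and above the diagonal. Lemma 5.2 will allow us to replace $G$ by $\widetilde G$. Put $\mathcal O_L=\sigma(\mathcal F,\widetilde G_{LL})$. For a random matrix $X$ and a $\sigma$-field $\mathcal G$, write
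$$\|X\|_{\mathcal G}^2=\mathbb E\,\big\|\mathbb E[X\mid\mathcal G]\big\|_F^2.$$
This seminorm increases with $\mathcal G$.

For $B\notin L$, the matrix $T_B=N_BY_L^T$ is centered Gaussian given $(\mathcal F,Y_L)$. Its covariance operator is
$$K_{B,L}:\ X\mapsto\sum_jC_{jB}\,X\,y_{jL}y_{jL}^T.$$
Write $K=K_{B,L}$. Let $\chi$ be the indicator of an $(\mathcal F,Y_L)$-measurable event on which $K\succeq(n/2)I$. With a fresh standard Gaussian matrix $g'$, define
$$g_B=\chi\tfrac{\sqrt n}2K^{-1}T_B+\big(I-\chi\tfrac n4K^{-1}\big)^{1/2}g'.\tag{4.1}$$
A computation of conditional covariances gives
$$g_B\text{ is standard Gaussian and independent of }\big(\mathcal F,\ Y_L,\ T_B-\chi\tfrac{\sqrt n}2g_B\big).\tag{4.2}$$
Averaging over $g'$ shows that $\chi K^{-1}T_B$ may be replaced by $2\chi g_B/\sqrt n$ in any linear expression, inside a conditional expectation that does not involve $g'$.

All exceptional events below have probability $O(n^{-19})$ by Lemma 5.1. The moment bounds in that lemma make their contributions negligible.

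#### 4.1.2 Reweighted Gram matrices cannot be estimated

For $\epsilon\in(0,1)$, call $(L,\omega,Z)$ *$\epsilon$-admissible* if:

- $L$ is a deterministic set of blocks;
- $\omega_j=\varphi(\text{patterns outside }L\text{ in column }j)$ for one function $\varphi$, with $|\varphi|\le1$ and $\mathbb E\omega_j=0$;
- $Z$ is any random element with $\mathcal I(Y_L;Z\mid\mathcal O_L)\le n^{2-\epsilon}$.

**Proposition 4.1.** *For each $\epsilon\in(0,1)$, uniformly over $\epsilon$-admissible triples,*
$$\big\|Y_L\operatorname{diag}(\omega)Y_L^T\big\|_{\mathcal O_L,Z}^2=o(n^3).$$

*Proof.* Let $R$ be the left side divided by $n^3$, and let $\rho(\epsilon)=\limsup_n\sup R$. Since $R\le n^{-3}p\,\mathbb E\|Y\|^4$, the function $\rho$ is bounded. We show that
$$\rho(\epsilon)\le4cb\Lambda^2\rho(\epsilon/3).\tag{4.3}$$
The factor is at most $1/2$ for small $c_0$, so iteration gives $\rho=0$.

Put $u=\lceil n^{1-\epsilon/2}\rceil$ and $\mathcal G=\sigma(\mathcal O_L,Z)$. If $|L|\le u$, then $R=O(u/n)$. Otherwise, let $U\subset L$ consist of the $u$ block rows that contribute most to $R$. Put $L'=L\setminus U$ and $Y'=Y_{L'}$, with columns $y_j'$. Then
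$$\frac um\,n^3R\le\|Y_U\operatorname{diag}(\omega)Y_U^T\|_{\mathcal G}^2+\|Y_U\operatorname{diag}(\omega)Y'^T\|_{\mathcal G}^2.\tag{4.4}$$
Terms of order $o(un^2)$ may be discarded. The first matrix on the right is a sum of $n$ terms that are independent and centered given $v$, so it contributes $O(nu^2)$. In the second, the part $M_U$ contributes at most $\mathbb E\|M\|_F^2\|Y\|^2=O(n^2)$.

*Step 1: regression of $N_U$.* Let $\chi$ indicate that $\|Y'\|\le C\sqrt n$ and $K_{B,L'}\succeq(n/2)I$ for all $B\in U$. Put
$$T=(T_B)_{B\in U},\qquad \mathcal O^-=\sigma(\mathcal O_{L'},\widetilde G_{UL'}),\qquad Z_1=(Z,\widetilde G_{UU}).$$
By the chain rule and Lemma 5.3(i),
$$\mathcal I(Y_L;Z_1\mid\mathcal O^-)\le\eta:=Cu^2\log n+n^{2-\epsilon}=o(un).\tag{4.5}$$
This bound persists if we also condition on a function of $(\mathcal F,Y_L)$ and fresh randomness.

Write $N_U=\widehat N+N^\perp$, where $\widehat N=\mathbb E[N_U\mid\mathcal F,Y',T]$. Given $(\mathcal O^-,Y',T)$, the matrix $N^\perp$ is centered Gaussian with covariance at most $\Lambda I$. Lemma 5.3(ii) and (4.5) give $\|N^\perp\|^2_{\mathcal O^-,Y',T,Z_1}\le2\Lambda\eta$. Hence $\chi N^\perp$ contributes at most $Cn\eta=o(un^2)$ to (4.4).

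When $\chi=1$, the $j$-th column of $\widehat N_B$ is $C_{jB}(K_{B,L'}^{-1}T_B)y_j'$. Define $g=(g_B)_{B\in U}$ by (4.1), and define the linear map
$$Ag=\chi\Big(\sum_j\omega_jC_{jB}\,g_B\,y_j'y_j'^T\Big)_{B\in U},\qquad\|A\|\le Cn.$$
With $\mathcal H=\sigma(\mathcal G,\chi,g)$, we obtain
$$\|\chi\widehat N\operatorname{diag}(\omega)Y'^T\|_{\mathcal G}^2=\frac4n\|Ag\|_{\mathcal G}^2\le\frac4n\|Ag\|_{\mathcal H}^2.$$

*Step 2: removal of $g$.* Let $W=(\mathcal O_{L'},\chi,\widetilde G_{UL'}-\chi\frac{\sqrt n}2g)$. By (4.2), $g$ is independent of $(Y',W)$. Also $\mathcal H=\sigma(W,g,Z_1)$, and $\mathcal I(Y';Z_1\mid W,g)\le\eta$ by (4.5). The dimension of $g$ is $O(un)$, so Lemma 5.4 yields
$$\|Ag\|_{\mathcal H}^2\le\|A\|_{\mathcal H}^2+o(un^3)\le\sum_{B\in U}\sum_{s,t=1}^b\big\|Y'\operatorname{diag}\big(\omega_j(C_{jB})_{st}\big)Y'^T\big\|_{\mathcal H}^2+o(un^3).$$

*Step 3: admissibility.* The weights $\omega_j(C_{jB})_{st}/\Lambda$ are bounded by one and depend only on patterns outside $L'$. They are centered, because $\omega_j$ is independent of $C_{jB}$.

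Moreover, $\mathcal H=\sigma(\mathcal O_{L'},Z')$ with $Z'=(\widetilde G_{UL},Z,\chi,g)$. The coefficient of $g'$ in (4.1) has square at least $I/2$. The chain rule and Lemma 5.3(i) therefore give, for large $n$,
$$\mathcal I(Y';Z'\mid\mathcal O_{L'})\le Cun\log n+n^{2-\epsilon}+\log2+Cun\le n^{2-\epsilon/3}.$$
Each of the $ub^2$ terms in Step 2 is thus at most $\Lambda^2n^3(\rho(\epsilon/3)+o(1))$. Substitution in (4.4) proves (4.3). ∎

#### 4.1.3 Two linear statistics cannot be estimated

Fix a block $B$, and let $L$ contain all other blocks. Let $w^{(B)}$ be the projection of $w$ onto the orthogonal complement of the rows of $Y_L$. Let $f_j\in\mathbb R^b$ be a fixed function of the pattern of $B$ in column $j$, and put
$$r=n^{-1/2}\sum_j\beta_jf_j^T\nu_{jB}.$$

**Proposition 4.2.** *Suppose that either $\beta=w$ and $\mathbb E[C_{jB}f_j]=0$, or $\beta=w^{(B)}$. Then $\|r\|_{\mathcal F,\widetilde G}\to0$.*

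*Proof.* The variable $r$ has bounded fourth moment, since it is conditionally Gaussian with variance at most $C|w|^2/n$.

We also have $\mathbb E\beta_j^4\le C$. For $\beta=w^{(B)}$, the entry $\beta_j$ is a least squares residual. Its absolute value is at most that of the leave-one-out residual $w_j-y_{jL}^Tx_{(j)}$. Given $v$, the coefficient vector $x_{(j)}$ is independent of column $j$. By Lemma 5.1, its norm is bounded outside an event of probability $O(n^{-19})$. On that event we use $|\beta_j|\le|w|$.

Steps 1–3 show that
$$\|r\|_{\mathcal O_L,\widetilde G_{BL}}\to0.\tag{4.6}$$
Step 4 adds the remaining block $\widetilde G_{BB}$.

*Step 1: reduction to a covariance vector.* Write $K=K_{B,L}$. Let $\chi_0$ indicate that $\|Y_L\|\le C\sqrt n$ and $|w|^2\le2n$, and put $\chi=\chi_0\mathbf 1\{K\succeq(n/2)I\}$. In both cases of the proposition, the conditional covariance of $T_B$ and $r$ given $(\mathcal F,Y_L)$ is
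$$a=n^{-1/2}\sum_j\beta_jd_jy_{jL}^T,\qquad d_j=C_{jB}f_j-\mathbb E[C_{jB}f_j].$$
In the second case this uses $Y_L\beta=0$.

On $\{\chi=1\}$, the conditional mean of $r$ given $(\mathcal F,Y_L,T_B)$ is $\operatorname{tr}(a^TK^{-1}T_B)$. Let $\mathcal W=\sigma(\mathcal O_L,\chi,\widetilde G_{BL}-\chi\frac{\sqrt n}2g_B)$. By (4.1) and (4.2),
$$\|\chi r\|^2_{\mathcal O_L,\widetilde G_{BL}}\le\frac4n\|\chi\operatorname{tr}(a^Tg_B)\|^2_{\mathcal W,g_B}=\frac4n\|\chi a\|_{\mathcal W}^2.$$

Given $(\mathcal O_L,Y_L)$, generate independent variables
$$V\sim N(0,K_1),\qquad V'\sim N\big(\chi M_BY_L^T/\sqrt n,\ (\tfrac18+n^{-5})I\big).$$
Here $K_1=K/n-\frac38I$ if $\chi=1$, and $K_1=I$ otherwise. Thus $\frac18I\preceq K_1\preceq CI$. On $\{\chi=1\}$, the sum $V+V'$ has the same conditional law as $(\widetilde G_{BL}-\frac{\sqrt n}2g_B)/\sqrt n$. Hence (4.6) follows from
$$\|\chi a\|_{\mathcal O_L,Z_0}^2=o(n),\qquad Z_0=(\chi,V,V').\tag{4.7}$$

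*Step 2: $Z_0$ carries little information about $a$.* Let $\tilde a$ be $\chi a$ with its entries rounded to multiples of $1/n$. Since $\chi\|a\|_F\le C\sqrt n$, it takes $e^{O(n\log n)}$ values. By Lemma 5.3(i), $\mathcal I(Y_L;\tilde a,V\mid\mathcal O_L)=O(n\log n)$.

Let $K_0$ be the Frobenius projection of $I_b\otimes\widetilde G_{LL}/n-\frac38I$ onto the convex set $\{\frac18I\preceq X\preceq CI\}$. It is $\mathcal O_L$-measurable. We have
$$K-I_b\otimes G_{LL}=\sum_j(C_{jB}-I_b)\otimes y_{jL}y_{jL}^T,$$
and each entry of $C_{jB}-I_b$ is a bounded centered weight. The projection is a contraction, so Proposition 4.1 gives
$$\|K_1-K_0\|^2_{\mathcal O_L,\tilde a,V}=o(n).$$
Apply Lemma 5.3(iii) conditionally on $(\mathcal O_L,\tilde a)$. The expected relative entropy of the conditional law of $V$ with respect to $N(0,K_0)$ is $o(n)$. This bounds $\mathcal I(\tilde a;V\mid\mathcal O_L)$.

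The indicator $\chi$ adds at most $\log2$. The variable $V'$ adds $O(1)$, by Lemma 5.3(i) and $\mathbb E\|M_B\|_F^2=O(1)$. Therefore $\mathcal I(\tilde a;Z_0\mid\mathcal O_L)=o(n)$.

*Step 3: such information does not reveal $a$.* Draw $Z^*$ from the conditional law of $Z_0$ given $(\mathcal O_L,\tilde a)$, conditionally independently of $Y_L$. Put $\mathcal H=\sigma(\mathcal O_L,Z^*)$. Then
$$\|\tilde a\|_{\mathcal H}=\|\tilde a\|_{\mathcal O_L,Z_0},\qquad\mathcal I(Y_L;Z^*\mid\mathcal O_L)=o(n).$$
So it suffices to show that $\|\chi_0a\|^2_{\mathcal H}=o(n)$.

Treat one row of $a$ at a time. Let $\zeta_j$ be the corresponding coordinate of $d_j$, normalized to variance one; a coordinate of variance zero contributes nothing. Put $\beta_j'=\beta_j\mathbf 1\{|\beta_j|\le\ell\}$. Replacing $\beta$ by $\beta'$ causes a mean squared error of at most $Cn/\ell^2$.

The patterns of $B$ are independent of $Y_L$ and of the other variables generating $\mathcal O_L$. Apply Lemma 5.4 to the maps $\zeta\mapsto\chi_0n^{-1/2}Y_L\operatorname{diag}(\beta')\zeta$ and $\zeta\mapsto\chi_0n^{-1}Y_L\operatorname{diag}(\zeta)Y_L^T$, which have bounded norms. This gives
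$$\Big\|\chi_0n^{-1/2}\sum_j\beta_j'\zeta_jy_{jL}\Big\|_{\mathcal H}^2=\frac1n\sum_j\|\chi_0\beta_j'y_{jL}\|_{\mathcal H}^2+o(n),\tag{4.8}$$
$$\sum_j\|\chi_0y_{jL}y_{jL}^T\|_{\mathcal H}^2=\|\chi_0Y_L\operatorname{diag}(\zeta)Y_L^T\|_{\mathcal H}^2+o(n^3)=o(n^3).\tag{4.9}$$
The last equality is Proposition 4.1. By the Cauchy–Schwarz inequality,
$$\|\chi_0\beta_j'y_{jL}\|_{\mathcal H}^2\le\ell^2\|\chi_0y_{jL}y_{jL}^T\|_{\mathcal H}.$$
Together with (4.9), this shows that (4.8) is $o(n)$. Letting $\ell\to\infty$ proves (4.7), and hence (4.6).

*Step 4: the diagonal block.* Put $\Delta=(N_BN_B^T-\sum_jC_{jB})/\sqrt n$. For a fixed symmetric matrix $t$, tilt the conditional law given $\mathcal F$ by $e^{\operatorname{tr}t\Delta}$. The normalizing factor is bounded. The only effect of the tilt is to replace $C_{jB}$ by
$$(I-2C_{jB}t/\sqrt n)^{-1}C_{jB}=C_{jB}+O(n^{-1/2}).$$
On $\{\chi_0=1\}$, this changes $K/n$ by $O(n^{-1/2})$ in spectral norm. It changes $K/n$, and the covariance of $T_B$ and $r$, by $O(1)$ in Frobenius norm. The law of $(\mathcal O_L,Y_L)$ is unchanged. Steps 1–3 therefore apply under the tilted law, and give
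$$\mathbb E\big|\mathbb E[r\,\phi(\Delta)\mid\mathcal O_L,\widetilde G_{BL}]\big|\to0\tag{4.10}$$
for $\phi(\Delta)=e^{\operatorname{tr}t\Delta}$.

The matrix $\Delta$ has a Gaussian limit and bounded exponential moments. Linear combinations of exponentials are dense in $L^2$ of the limit law. So (4.10) holds for every bounded continuous $\phi$.

Now let $F(\mathcal O_L,\widetilde G_{BL},\widetilde G_{BB})$ be any function bounded by one, possibly depending on $n$. Add $\delta\sqrt n\,\Xi'$ to its last argument, where $\Xi'$ is an independent symmetric Gaussian $b\times b$ matrix. By Lemma 5.2(i), this changes $\mathbb E[rF]$ by at most $C\sqrt\delta+o(1)$.

Since $\widetilde G_{BB}=\sum_jC_{jB}+\sqrt n\,\Delta+O_P(1)$, averaging over $\Xi'$ gives
$$\mathbb E[rF]=\mathbb E\big[rF_\delta(\mathcal O_L,\widetilde G_{BL},\Delta)\big]+O(\sqrt\delta)+o(1).$$
Here $|F_\delta|\le1$, and $F_\delta$ is $C/\delta$-Lipschitz in $\Delta$. On a compact set of values of $\Delta$, a fixed finite partition of unity $(\phi_i)$ with nodes $\Delta_i$ approximates $F_\delta$ uniformly by $\sum_iF_\delta(\cdot,\Delta_i)\phi_i(\Delta)$. Tightness and (4.10) show that the expectation on the right tends to zero, uniformly in $F$.

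Let $\delta\to0$. Then $\mathbb E[r\mid\mathcal F,\widetilde G]\to0$ in $L^1$, and hence in $L^2$. ∎

#### 4.1.4 The eigenvector equation

Take $\Gamma=J$ in the definitions of $\Omega$ and $\kappa$. Put
$$\mathcal D=\sigma(D,\widetilde G),\qquad \mathcal V=\mathbb E[vv^T\mid\mathcal D],\qquad\widetilde H=H_J(Q^T\widetilde GQ/n).$$

**Proposition 4.3.** $\ \mathbb E\|(I-\widetilde H)\Omega^{-1}\mathcal V\|_F\to0$.

*Proof.* Let $F_j=(D_j\Sigma D_j)^+\widetilde\Sigma^{1/2}$. Define $e_0,e_1,e_2\in\mathbb R^p$ by
$$e_0=\frac pnv-\frac{\sqrt h}n\sum_jw_jF_j\nu_j,\qquad e_1=\frac1n\sum_jw_j(F_j-Q^T)\nu_j,\qquad(e_2)_B=\frac1nN_Bw^{(B)}.$$
Their norms have bounded moments of all orders.

The vector $-ne_0$ is the gradient of the log posterior density of $v$ given $(Y,w,D)$. So $(e_0)_B$ has mean zero given $(Y,w,D)$ and the other blocks of $v$. The off-diagonal blocks of $\mathbb E[e_0v^T\mid\mathcal D]$ therefore vanish. The diagonal blocks give $\|e_0v^T\|_{\mathcal D}^2=O(1/n)$.

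We have $F_j\operatorname{Cov}(\nu_j\mid\mathcal F)=Q_j^T$, and hence $\mathbb E[(F_j-Q^T)\operatorname{Cov}(\nu_j\mid\mathcal F)]=0$. Thus each coordinate of $\sqrt n\,e_1$ and of $\sqrt n\,e_2$ is covered by Proposition 4.2. The blocks are exchangeable, so $\|e_i\|_{\mathcal F,\widetilde G}\to0$ for $i=1,2$. Since $v$ is $\mathcal F$-measurable, Hölder's inequality gives
$$\mathbb E\big\|\mathbb E[ev^T\mid\mathcal D]\big\|_F\to0,\qquad e:=e_0+\sqrt h\,e_1+\frac{\sqrt h}{1-c}\,Q^T\frac{\widetilde G}n\,e_2.\tag{4.11}$$

It remains to compute $e$. Below, $o_P(1)$ refers to the Euclidean norm. Lemma 5.1(i) gives
$$e_0+\sqrt h\,e_1=(cI+hJ)v-\sqrt h\,Q^TYw/n+o_P(1).\tag{4.12}$$

Let $\Pi_B$ be the projection defining $w^{(B)}$. It has rank $n-p+b$ with high probability and is independent of $N_B$. Partitioned regression gives
$$Y_Bw^{(B)}=(Y_B\Pi_BY_B^T)\,(G^{-1}Yw)_B.$$
The Hanson–Wright inequality and the bound $\max_B\|M_B\|_F^2=O_P(\log n)$ give
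$$Y_B\Pi_BY_B^T/n\to(1-c)I_b\quad\text{uniformly in }B.$$

The patterns of $B$ are independent of $(v,w,w^{(B)})$. A variance computation therefore shows that
$$M_Bw^{(B)}/n=\sqrt h\,\big(|w^{(B)}|^2/n\big)(Qv)_B+\text{error},$$
where the squared errors sum over $B$ to $O_P(\log n/n)$.

We claim that $|w^{(B)}|^2/n\to(1-c)/\kappa$ in probability. By Lemma 5.1, we may replace $Y_L$ by $N_L+xw^T$, where $x=\sqrt h\,(Qv)_L$. This changes $\Pi_B$ by $o_P(1)$ in norm. Let $N_+$ be $N_L$ with $w^T$ added as a first row. After the replacement, block inversion gives
$$\frac n{|w^{(B)}|^2}=(1,-x^T)\,(N_+N_+^T/n)^{-1}\,(1,-x^T)^T.$$
The inverse has norm $O_P(1)$. By the same Hanson–Wright argument, its diagonal blocks tend uniformly to $(1-c)^{-1}I$. Since $v$ is Gaussian and independent of $N_+$, the right side tends to $(1+h\operatorname{tr}J/p)/(1-c)=\kappa/(1-c)$. This proves the claim.

By exchangeability and bounded moments, these limits can be summed over $B$. They give
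$$\frac{e_2}{1-c}=G^{-1}Yw-\frac{\sqrt h}\kappa Qv+o_P(1).\tag{4.13}$$
Insert (4.12) and (4.13) in the definition of $e$. The terms containing $Yw$ cancel, leaving
$$e=(cI+hJ)v-\frac h\kappa Q^T\frac{\widetilde G}nQv+o_P(1)=\Omega^{-1}(I-\widetilde H)\Omega^{-1}v+o_P(1).$$
The remainder has bounded moments, so it tends to zero in $L^2$. Now (4.11) proves the proposition. ∎

#### 4.1.5 Completion of the proof

By Lemma 5.2(ii), the supremum in Theorem 2.1 is at most $\mathbb E\|\mathcal V\|+o(1)$. In the original coordinates, $Q^TGQ/n$ equals $P\widetilde\Sigma^{-1}S_n\widetilde\Sigma^{-1}P$. Lemma 5.5 applies to this matrix with $R_j=P\widetilde\Sigma^{-1}D_j$ and $\Gamma=J$. Passing from $G$ to $\widetilde G$ changes the matrix by $o_P(1)$ in norm, so the conclusions of the lemma hold for $\widetilde H$.

If $h<h_*(J)$, then $\|(I-\widetilde H)^{-1}\|=O_P(1)$. Proposition 4.3 gives $\|\mathcal V\|\to0$ in probability, and uniform integrability gives $\mathbb E\|\mathcal V\|\to0$.

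If $h>h_*(J)$, all eigenvalues of $\widetilde H$ except the largest stay away from $1$. Let $\xi$ be the leading eigenvector and $\hat v=\Omega\xi/|\Omega\xi|$. Proposition 4.3 gives $\|(I-\xi\xi^T)\Omega^{-1}\mathcal V\|_F\to0$ in probability, and hence $\|(I-\hat v\hat v^T)\mathcal V\|_F\to0$. Since $\mathcal V$ is symmetric, $\|\mathcal V\|=\hat v^T\mathcal V\hat v+o_P(1)$. Therefore
$$\mathbb E\|\mathcal V\|=\mathbb E(\hat v^Tv)^2+o(1)\to q_J(h).$$
Lemma 5.5 also shows that the stated estimator attains this value. ∎

### 4.2 Proof of Theorem 2.2

The limit follows from Lemma 5.5 with $R_j=(D_j\Sigma D_j)^+$, together with uniform integrability. A direct computation gives
$$\operatorname{Cov}\Big(\big[(D_j\Sigma D_j)^+-P\widetilde\Sigma^{-1}\big]D_j\varepsilon_j\Big)=J^\sharp-J.$$
Hence $\operatorname{tr}(J^\sharp)^2-\operatorname{tr}J^2=\operatorname{tr}[(J^\sharp-J)(J^\sharp+J)]\ge0$, with equality only if $J^\sharp=J$.

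In that case, $(D_j\Sigma D_j)^+$ agrees with $P\widetilde\Sigma^{-1}$ on the range of $D_j$, for every value of $D_j$. Compare the full pattern with the pattern containing only coordinate $i$. This shows that the $i$-th column of $\Sigma^{-1}$ is supported on $i$, so $\Sigma$ is diagonal. Conversely, for diagonal $\Sigma$ both matrices equal $P\Sigma^{-1}$. ∎

### 4.3 Proof of Theorem 2.3

We use the classical identification of factors through prescribed zeros [1]. Let $\mathcal M_j$ be the set of missing coordinates of $y_j$. For some $\delta>0$, with probability tending to one, $|\mathcal M_j|\ge(1+\delta)n$ for all $j$.

Fix $j$, and greedily match each other column to an unused row of $\mathcal M_j$ in which that column is observed. Each step fails with probability at most $(1-\min_i\theta_i)^{\delta n}$. So all $n$ matchings exist with probability tending to one.

Given $(v,D)$, the observed entries have a joint density. The minor selected by a matching is a nonzero polynomial in these entries. Therefore the submatrix of $Y$ with rows $\mathcal M_j$ and columns other than $j$ has rank $n-1$ almost surely. Since $y_j\neq0$ with high probability, $Y$ has rank $n$.

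It follows that the vectors in $\operatorname{range}(S_n)=\operatorname{range}(Y)$ that vanish on $\mathcal M_j$ are exactly the multiples of $y_j$. The identity $y_j^TS_n^+y_j=n$ determines $y_j$ up to sign. The estimator of Theorem 2.2 does not depend on these signs, which gives the last assertion. ∎

## 5 Some lemmas

The first two lemmas use the notation of Section 4.1 and assume $c\le c_0\pi^3/b$.

**Lemma 5.1.** *All moments of $\|Y\|/\sqrt n$ are bounded. If $c_0$ is small enough, the following hold with probability $1-O(n^{-20})$.*

*(i) $\|M-\sqrt h\,Qvw^T\|\le C\log n$, $\|Y\|\le C\sqrt n$ and $|w|^2\le2n$.*

*(ii) $G\succeq\frac34nI$, and $K_{B,L}\succeq\frac34nI$ whenever $B\notin L$.*

*(iii) Every block is fully observed in at least $\pi n/2$ columns.*

*Proof.* The columns of $N$ are independent, isotropic and sub-Gaussian with variance proxy $\Lambda$. By [18, Theorem 4.6.1], the singular values of any $k$ prescribed columns lie within $C'\Lambda(\sqrt p+t)$ of $\sqrt k$, with probability at least $1-2e^{-t^2}$. Here $C'$ is absolute. Since also $\|M\|_F\le C|v||w|$, the bounds on $\|Y\|$ follow.

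The matrix $M-\sqrt h\,Qvw^T$ is a sum of $b$ matrices of the form $\operatorname{diag}(x)X\operatorname{diag}(w)$. The entries of $x$ are coordinates of $v$, and $X$ has independent, bounded, centered $b\times1$ blocks. Thus $\|X\|=O(\sqrt n)$, and Gaussian bounds on $\max_i|v_i|$ and $\max_j|w_j|$ give (i).

Fix $B$ and a pattern of probability $\pi'\ge\pi$. The set $\mathcal J$ of columns with this pattern has size at least $0.99\pi'n$, except with exponentially small probability. This gives (iii).

Restrict all matrices to these columns and to the rows outside $B$, and let $\hat w$ be the normalized restriction of $w$. For every vector $x$,
$$(N+xw^T)(N+xw^T)^T\succeq NN^T-(N\hat w)(N\hat w)^T.$$
With probability at least $1-e^{-p}$, we have $|N\hat w|^2\le C'\Lambda p$. Since $\Lambda^2c/\pi\le c_0$, the right side is at least $0.9|\mathcal J|I$ for small $c_0$. By (i), the restricted matrix satisfies $YY^T\succeq0.8|\mathcal J|I$.

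Summing over patterns and using $\mathbb EC_{jB}=I$ proves the bound on $K_{B,L}$ when $L$ contains all other blocks. Smaller sets $L$ correspond to compressions of this operator. The bound on $G$ follows in the same way, using all rows and columns. ∎

**Lemma 5.2.** *Let $L$ be the complement of $B$.*

*(i) Outside an $(\mathcal F,Y_L)$-measurable event of probability $O(n^{-20})$, adding a fixed symmetric matrix $\Delta$ to $G_{BB}$ changes the conditional law of $(G_{BL},r,G_{BB})$ by at most $C\|\Delta\|_F/\sqrt n$ in total variation.*

*(ii) The total variation distance between the laws of $(v,w,D,G)$ and $(v,w,D,\widetilde G)$ tends to zero.*

*Proof.* Condition on $(\mathcal F,Y_L)$. Consider the vectors in $\mathbb R^n$ that are supported on the columns where $B$ is fully observed and are orthogonal to $w$, to $\beta$ and to the rows of $Y_L$. They form a subspace of dimension $k\ge\pi n/4$. Let $\Pi$ be the projection onto it, and put $Y^\circ=Y_B(I-\Pi)$.

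Then $M_B\Pi=0$, and $G_{BL}$ and $r$ are functions of $Y^\circ$. Also
$$G_{BB}=Y^\circ Y^{\circ T}+W,$$
where $W=N_B\Pi N_B^T$ is independent of $Y^\circ$. The matrix $W$ is Wishart with $k$ degrees of freedom and a fixed positive definite scale matrix $C_*$. The gradient of its density has $L^1$ norm at most
$$C\,\mathbb E\|(k-b-1)W^{-1}-C_*^{-1}\|_F=O(k^{-1/2}).$$
This proves (i).

For (ii), consider a shift $(\Delta_1,\Delta_2)$ of $(G_{BL},G_{BB})$. On the event $K_{B,L}\succeq(n/2)I$, put $X=\operatorname{Cov}(Y^\circ,T_B)K_{B,L}^{-1}\Delta_1$. Then $XY_L^T=\Delta_1$. Both $\|X\|_F$ and the Cameron–Martin norm of $X$ are at most $C\|\Delta_1\|_F/\sqrt n$.

The required shift is obtained by adding $X$ to $Y^\circ$, and adding $\Delta_2-XY^{\circ T}-Y^\circ X^T-XX^T$ to $W$. Take $(\Delta_1,\Delta_2)$ to be entries of $n^{-2}\Xi$ in block row $B$. The expected total variation cost is then $O(n^{-2})$. Write $\Xi$ as a sum of $m$ independent symmetric matrices, each supported on one block row and column. The triangle inequality gives a total distance of $O(1/n)$. ∎

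**Lemma 5.3.**

*(i) Suppose that, given $(X,W)$, the vector $V\in\mathbb R^d$ is Gaussian with covariance at least $\delta I$. Then $\mathcal I(X;V\mid W)\le\frac d2\log\big(\mathbb E|V|^2/(d\delta)\big)$.*

*(ii) If $X$ is centered Gaussian with covariance at most $\Lambda I$, then $\mathbb E|\mathbb E[X\mid Z]|^2\le2\Lambda\,\mathcal I(X;Z)$.*

*(iii) Let $K_1$ be a random and $K_0$ a fixed $d\times d$ covariance matrix, both between $\delta I$ and $\delta^{-1}I$. If $V\sim N(0,K_1)$ given $K_1$, then*
$$\mathrm{KL}\big(\operatorname{law}(V)\,\|\,N(0,K_0)\big)\le C_\delta\sqrt d\,\big(\mathbb E\|\mathbb E[K_1\mid V]-K_0\|_F^2\big)^{1/2}.$$

*Proof.* Part (i) is the Gaussian maximum entropy bound. Part (ii) follows from the Donsker–Varadhan formula with linear test functions.

For (iii), change coordinates so that $K_0=I$. The HSI inequality of Ledoux, Nourdin and Peccati [12, Theorem 2.2] applies to a centered law with a smooth density. It bounds the relative entropy with respect to $N(0,I)$ by $\frac12\mathsf S^2\log(1+\mathsf I/\mathsf S^2)$. Here $\mathsf I$ is the relative Fisher information, and $\mathsf S$ is the $L^2$ Frobenius distance of a Stein kernel from the identity. This bound is at most $\frac12\mathsf S\sqrt{\mathsf I}$.

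Gaussian integration by parts shows that $\mathbb E[K_1\mid V]$ is a Stein kernel. Convexity of Fisher information gives $\mathsf I\le C_\delta d$. ∎

**Lemma 5.4.** *Let $\vartheta=(\vartheta_1,\dots,\vartheta_k)$ have i.i.d. coordinates and be independent of $(X,W)$. Let $\zeta_i=\varphi(\vartheta_i)$ be centered and sub-Gaussian with variance one. Let $A=A(X,W)$ have $k$ columns and satisfy $\|A\|\le1$. If $\mathcal I(X;Z\mid W,\vartheta)\le\eta$ and $\mathcal H=\sigma(W,\vartheta,Z)$, then*
$$\big|\,\|A\zeta\|_{\mathcal H}^2-\|A\|_{\mathcal H}^2\,\big|\le C(\sqrt{k\eta}+\eta).$$

*Proof.* Let $X'$ be a conditionally independent copy of $X$ given $\mathcal H$, and put $A_1=A(X,W)^TA(X',W)$. The difference in question equals $\mathbb E[\zeta^TA_1\zeta-\operatorname{tr}A_1]$.

Independence gives $\mathcal I(X;\vartheta,Z\mid W)\le\eta$. Conditional independence then gives $\mathcal I(X,X';\vartheta,Z\mid W)\le2\eta$. Hence $\mathcal I(X,X',W;\vartheta)\le2\eta$.

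Under the product of these two marginal laws, the Hanson–Wright estimate [18, Section 6.2] gives
$$\log\mathbb E\,e^{t(\zeta^TA_1\zeta-\operatorname{tr}A_1)}\le Ckt^2\qquad\text{for }|t|\le1/C.$$
By the Donsker–Varadhan formula, the difference is at most $2\eta/t+Ckt$ in absolute value for $0<t\le1/C$. Optimize over $t$. ∎

The final lemma holds for every $c$. It transfers a Gaussian spectral calculation, in the spirit of [20], to masked data.

**Lemma 5.5.** *Let $R_j$ be block diagonal, each block being the same function of the corresponding pattern. Suppose that $\mathbb ER_j=\mathbb ER_j\Sigma R_j^T=\Gamma\succ0$. Let $A$ be the sample covariance matrix of the vectors $R_j(\sqrt h\,w_jv+\varepsilon_j)$, and put $H=H_\Gamma(A)$. The following hold in probability.*

*(i) If $h<h_*(\Gamma)$, then $\lambda_1(H)$ converges to a limit below $1$.*

*(ii) If $h>h_*(\Gamma)$, then $\lambda_1(H)\to1$, $\lambda_2(H)$ stays below a constant less than $1$, and $(\hat v_\Gamma(A)^Tv)^2\to q_\Gamma(h)$.*

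*Proof.* We use two published results.

First, consider Gaussian samples whose population eigenvalues, apart from a bounded number of convergent ones, take finitely many fixed values $t$ in fixed proportions. Put
$$\psi(\alpha)=\alpha\Big(1+c\Big\langle\frac t{\alpha-t}\Big\rangle\Big),$$
and let $\alpha_c>\max t$ be the zero of $\psi'$. If the largest population eigenvalue tends to $\alpha$, then the largest sample eigenvalue tends to $\psi(\max(\alpha,\alpha_c))$; see [2] and [3, Theorems 4.1 and 4.2].

Second, let $X$ be a deterministic matrix plus a sum of independent centered matrices of norm at most $R$, with dimensions $O(n)$. By edge universality [6, Section 2.2.1], $\|X\|$ differs from the norm of the Gaussian matrix with the same mean and covariance by
$$O\big(\sigma_*\tau^{1/2}+R^{1/3}\sigma^{2/3}\tau^{2/3}+R\tau\big)$$
with probability $1-O(ne^{-\tau})$. For the self-adjoint dilation of $X$, the parameters are $\sigma^2=\|\mathbb E(X-\mathbb EX)^2\|$ and $\sigma_*^2=\sup_{|x|=|y|=1}\operatorname{Var}(x^TXy)$.

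*Reduction to Gaussian data.* Write $H=XX^T$, where $X$ has columns $\sqrt{h/(\kappa n)}\,\Omega R_j(\sqrt h\,w_jv+\varepsilon_j)$. As in Lemma 5.1(i), replacing $R_jv$ by $\Gamma v$ changes $X$ by $o_P(1)$ in norm.

Set $\varepsilon_{jB}$ to zero when its norm exceeds $\log n$. This preserves centering, changes the covariance by $o(1)$, and with high probability leaves $X$ unchanged. Given $(v,w)$, we then have $\sigma=O(1)$, $\sigma_*=O(n^{-1/2})$ and $R=O(n^{-1/2}\log n)$. Take $\tau=\log^2n$. For norm computations, $X$ may thus be replaced by a normalized Gaussian sample with covariance
$$\Upsilon=\Upsilon_0+\frac{h^2}\kappa\,\Omega\Gamma vv^T\Gamma\Omega,\qquad\Upsilon_0=\frac h\kappa\Gamma\Omega^2.$$
The same holds after multiplication on the left by a bounded matrix depending on $v$.

*Eigenvalues.* The bulk values are $t=h\gamma/(\kappa(c+h\gamma))$. Write $\alpha=h/(\kappa(h-s))$ for $0\le s<h$, so that $\alpha-t=\alpha(c+s\gamma)/(c+h\gamma)$. The limiting secular equation for an eigenvalue $\alpha$ of $\Upsilon$ is
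$$\phi(s):=h(h-s)\Big\langle\frac{\gamma^2}{c+s\gamma}\Big\rangle=1.$$
Furthermore,
$$\psi(\alpha)=\alpha\Big(1+(h-s)\langle\gamma\rangle-\frac sh\phi(s)\Big),\qquad\psi'(\alpha)=1-c(h-s)^2\Big\langle\frac{\gamma^2}{(c+s\gamma)^2}\Big\rangle.$$

If $h<h_*(\Gamma)$, then $\phi(0)<1$, so the top eigenvalue of $\Upsilon$ has a limit below $1/\kappa$. Also $\psi(1/\kappa)=1$ and $\psi'(1/\kappa)=1-\phi(0)>0$. This proves (i).

If $h>h_*(\Gamma)$, take $s$ from (2.1). Then
$$\psi(\alpha)=1,\qquad\psi'(\alpha)=s(h-s)\mathcal N>0,\qquad\mathcal N=\Big\langle\frac{\gamma^2(c+h\gamma)}{(c+s\gamma)^2}\Big\rangle.$$
Thus $\lambda_1(H)\to1$. The signal has rank one, so $\lambda_2(H)\le\psi(\alpha_c)+o_P(1)$, and $\psi(\alpha_c)<1$.

*Eigenvector.* The leading unit eigenvector $e$ of $\Upsilon$ is, up to $o_P(1)$,
$$\mathcal N^{-1/2}(cI+h\Gamma)^{1/2}\Gamma(cI+s\Gamma)^{-1}v.$$
For symmetric $E$ and real $\epsilon$,
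$$\|(I+\epsilon E)X\|\ge\|X\|(1+\epsilon\,\xi^TE\xi).$$
Let $n\to\infty$, and then let $\epsilon\to0$ from both sides. It follows that $\xi^TE\xi$ converges to half the derivative at zero of $\lim_n\|(I+\epsilon E)X\|^2$, provided this derivative exists.

In the two cases below, the derivative is computed from the population matrix $(I+\epsilon E)\Upsilon(I+\epsilon E)$. Its top eigenvalue is simple and has derivative $2\alpha\,e^TEe$. Put $\mu=\langle\gamma/(c+s\gamma)\rangle$, and note that $\alpha\psi'(\alpha)=hs\mathcal N/\kappa$.

For $E=\Omega vv^T\Omega$, the bulk does not move, and
$$(\xi^T\Omega v)^2\to\frac{hs}\kappa\mu^2.$$
For $E=\Omega^2$, each bulk value $t$ is multiplied by $(1+\epsilon/(c+h\gamma))^2$. Differentiating $\psi$ with respect to these values as well gives
$$|\Omega\xi|^2\to\frac{hs}\kappa\Big\langle\frac{\gamma^2}{(c+s\gamma)^2}\Big\rangle+\frac{hc}\kappa\Big\langle\frac\gamma{(c+s\gamma)^2}\Big\rangle=\frac h\kappa\mu.$$
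The ratio of the two limits is $s\mu=q_\Gamma(h)$. ∎
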